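# The Parity of Four FBDDs: A Query Quasi-Polynomially Equivalent to Syntactically Multilinear Identity Testing over $\mathbb F_2$

Claude

*Autonomous unpublished manuscript*

## Abstract

The knowledge compilation map leaves open whether the equivalence of two FBDDs, or of two d-DNNFs, can be decided deterministically in polytime. Equivalence asks whether the exclusive-or of two sentences is identically false. We show that the same question for four FBDDs, and for three d-DNNFs, is equivalent under quasi-polynomial reductions to identity testing for syntactically multilinear circuits over $\mathbb F_2$. For any fixed number of OBDDs, the question is known to be decidable in polytime.

The result rests on a representation theorem. Suppose $f$ has a syntactically multilinear circuit over $\mathbb F_2$ of size $s$ on $n\le s$ variables. Give each variable a suitable number of copies, and consider the function that checks that the copies agree and evaluates $f$ on their common values. This function is the exclusive-or of four FBDDs of size $s^{O(\log^2 n)}$. The cases of two sentences, and of three FBDDs, remain open.

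## 1. Introduction

The map of Darwiche and Marquis (2002) records which queries each target compilation language supports in polytime. Its table of queries has three unresolved cells: equivalence for FBDD, d-DNNF and sd-DNNF. All three have randomized algorithms, which read each sentence as a multilinear polynomial and evaluate it at a random point (Blum, Chandra, & Wegman, 1980; Darwiche & Huang, 2002).

These algorithms use very little of their input. They apply to any arithmetic circuit in which the factors of each product share no variables, that is, to any *syntactically multilinear* circuit. Such a circuit may add up exponentially many contributions on one input, with arbitrary cancellation. An FBDD follows a single path. One may therefore hope that identities among a few FBDDs are much easier to check deterministically than identities among circuits.

For ordered diagrams, this hope is borne out. Fortune, Hopcroft, and Schmidt (1978) gave a polytime equivalence test when one of the two diagrams is ordered. Gurjar, Korwar, Saxena, and Thierauf (2017) gave a polytime identity test for sums of any fixed number of read-once oblivious algebraic branching programs, each with its own variable order. Berkholz, Micun, and Razgon (2026) test the equivalence of tree decision diagrams with different vtrees. For general circuits, subexponential tests have recently been derived from lower bounds for the permanent (Goel, 2026). We know of no quasi-polynomial test for syntactically multilinear circuits.

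The goal of this paper is to find out what happens once the ordering property is dropped. The main contribution is that *four free diagrams already capture the whole multilinear model*, up to copying variables and a quasi-polynomial increase in size. Specifically:

- Deciding whether $\Sigma_1\oplus\Sigma_2\equiv\Sigma_3\oplus\Sigma_4$ for FBDDs is quasi-polynomially equivalent to identity testing for syntactically multilinear circuits over $\mathbb F_2$. So is deciding whether $\Sigma_1\oplus\Sigma_2\equiv\Sigma_3$ for d-DNNFs.
- The syntactically multilinear circuit size of a function is characterized, up to a quasi-polynomial, by sums of four FBDDs over copies of its variables. This holds over every fixed finite commutative ring.

These results do not settle the three open cells. They show that a deterministic quasi-polynomial method for those cells, if it extends to one more d-DNNF or two more FBDDs, solves the general identity testing problem.

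Copying variables is a familiar device in hardness proofs for conjunction (Fortune et al., 1978). One diagram evaluates a formula on independent copies, a second checks that the copies agree, and the two are conjoined. Here the diagrams may only be *added*, and the new ingredient is a way of enforcing agreement by cancellation. We combine it with the standard balanced decomposition of circuits (Hyafil, 1979; Raz & Yehudayoff, 2008). The conclusion is in the spirit of the depth reduction of Agrawal and Vinay (2008), which also shows that a restricted model carries the difficulty of a general one.

Section 2 defines the languages. Section 3 states the representation theorem, Section 4 derives its consequences for queries, and Section 5 describes the transformation behind it. Section 6 concludes. All proofs are in Appendix A.

## 2. Diagrams, Circuits and Repetition

Throughout, $K$ is a finite commutative ring with unit, given by its tables, and $q=|K|$. The main case is $K=\mathbb F_2$, where addition is exclusive-or. Logarithms are in base 2, constants hidden in $O(\cdot)$ are absolute, and *quasi-polynomial* in $N$ means $2^{(\log N)^{O(1)}}$.

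**Definition 2.1** *A $K$-valued* FBDD *is a rooted DAG whose sinks are labeled with elements of $K$. Each internal node tests a Boolean variable and has a 0-child and a 1-child. No variable is tested twice on any path. The size is the number of nodes. The diagram is* complete *over a set $X$ if every path from the root to a sink tests every variable of $X$.*

For $K=\mathbb F_2$ this is the language FBDD of the map. We also use OBDD, d-DNNF and sd-DNNF as defined there. In particular, different OBDD sentences may use different variable orders.

**Definition 2.2** *A* decomposable circuit *over $K$ is a rooted DAG whose leaves are literals or elements of $K$. Each internal node is labeled $+$ or $\times$ and has two children. The two children of a $\times$-node mention disjoint sets of variables. The size is the number of nodes.*

Such a circuit computes a function $\{0,1\}^X\to K$. Reading $\neg y$ as $1-y$, these are the syntactically multilinear circuits. A multilinear polynomial is determined by its values on $\{0,1\}^X$, so the circuit computes the zero polynomial iff it computes the zero function.

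Every d-DNNF becomes a decomposable circuit of linear size when $\vee$ is read as $+$ and $\wedge$ as $\times$. Over $\mathbb F_2$, the model also contains d-DNNFs with unrestricted negation (known as d-D circuits) and read-once parity branching programs.

**Definition 2.3 (Repetition)** *Let $f:\{0,1\}^X\to K$ and $m\ge1$. The function $f^{(m)}$ has $m$ copies of each variable in $X$. If, for every $y\in X$, all copies of $y$ have a common value $x_y$, then $f^{(m)}$ takes the value $f(x)$. Otherwise it takes the value $0$.*

The following facts are immediate, and we use them freely.

- $f^{(m)}=0$ iff $f=0$.
- $(f+g)^{(m)}=f^{(m)}+g^{(m)}$ for functions on the same set of variables.
- $(fg)^{(m)}=f^{(m)}g^{(m)}$ for functions on disjoint sets of variables.
- $(f^{(m)})^{(m')}=f^{(mm')}$, up to the naming of copies.

## 3. On the Succinctness of Sums of Diagrams

The following is our main result.

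**Proposition 3.1** *Let $f$ be given by a decomposable circuit over $K$ of size at most $s$ on $n$ variables, where $2\le n\le s$.*

1. *There is a number $m=s^{O(\log n)}$, depending only on $n$ and $s$, such that $f^{(m)}$ is the sum of four $K$-valued* FBDD*s. They can be constructed deterministically in time $(qs)^{O(\log^2 n)}$.*
2. *If $K=\mathbb F_2$, then $f^{(7m)}$ is the exclusive-or of three* d-DNNF*s, which can be constructed within the same time bound.*

The next proposition shows that repetition gives no power by itself.

**Proposition 3.2** *Let $f$ be a function of $n\ge1$ variables.*

1. *If $f^{(m)}$ is a sum of $K$-valued* FBDD*s of total size $S$, then $f$ has a decomposable circuit of size $O(nmS)$.*
2. *If $f$ is Boolean and $f^{(m)}$ has an* FBDD *of size $S$, then $f$ has an* FBDD *of size at most $S$.*

Hence, for fixed $K$, a family of functions has decomposable circuits of quasi-polynomial size iff, for some quasi-polynomial $m$, its repetitions are sums of four FBDDs of quasi-polynomial size.

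Some d-DNNFs require FBDDs of exponential size (Darwiche & Marquis, 2002, proof of Proposition 3.1). By Proposition 3.2, this gap survives repetition. By Proposition 3.1, it shrinks to a quasi-polynomial once four diagrams may be added.

## 4. Querying Sums of Diagrams

**Definition 4.1 ($\mathbf{PAR}_k$)** *For a language* **L***, the query $\mathbf{PAR}_k$ takes sentences $\Sigma_1,\dots,\Sigma_k$ from* **L** *and asks whether $\Sigma_1\oplus\dots\oplus\Sigma_k$ is identically false.*

Thus $\mathbf{PAR}_1$ is inconsistency and $\mathbf{PAR}_2$ is equivalence.

**Definition 4.2 (ZERO)** *The problem* **ZERO** *takes a decomposable circuit over $\mathbb F_2$ and asks whether it computes the zero function.*

| **L** | $\mathbf{PAR}_1$ | $\mathbf{PAR}_2$ | $\mathbf{PAR}_3$ | $\mathbf{PAR}_k$, fixed $k\ge4$ |
|---|---|---|---|---|
| OBDD | √ | √ | √ | √ |
| FBDD | √ | ? | ? | ◆ |
| d-DNNF | √ | ? | ◆ | ◆ |
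| sd-DNNF | √ | ? | ◆ | ◆ |

Table 1: Parity queries. √ means "decidable deterministically in polytime." ◆ means "equivalent to **ZERO** under deterministic quasi-polynomial many-one reductions." A question mark means that neither is known.

**Proposition 4.1** *The entries of Table 1 are correct. Moreover, on* FBDD*, the queries $\mathbf{PAR}_k$ for fixed $k\ge4$ are all equivalent under polytime many-one reductions.*

The √ entries are known, and the ◆ entries are new. In particular, a deterministic quasi-polynomial algorithm for four FBDDs would give one for the equivalence of d-DNNFs, even with unrestricted negation.

The most direct way to derandomize the test of Blum et al. is to replace its random point with a short fixed list of points. Lists of quasi-polynomial size are known for sums of any fixed number of OBDDs (Gurjar et al., 2017). For four FBDDs, they would imply a strong lower bound.

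**Definition 4.3** *A* test set *for parameter $S$ consists of a finite extension $E$ of $\mathbb F_2$, given by an irreducible polynomial, and a list of points in $E^S$ with the following property. Whenever four* FBDD*s of size at most $S$, over variables $1,\dots,S$, have a nonzero exclusive-or, its multilinear polynomial is nonzero at some listed point.*

**Proposition 4.2** *Suppose that test sets can be constructed deterministically in time quasi-polynomial in $S$. Then there are $\varepsilon>0$ and Boolean functions $f_n$ of $n$ variables, with truth tables computable in time $2^{O(n)}$, whose decomposable circuits over $\mathbb F_2$ have size greater than $2^{n^\varepsilon}$ for all large $n$.*

We know of no unconditional bound of this strength, even for the subclasses mentioned in Section 2. Recent results for them include a superpolynomial bound for d-D circuits (van Bremen & Pote, 2026) and a near-quadratic bound for read-once parity branching programs (Volk, 2026).

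## 5. Transforming Sums of Diagrams

The preceding results come from a transformation that reduces the number of summands.

**Proposition 5.1** *Let $f$ be a function of $n\ge1$ variables, given as the sum of $c\ge4$ $K$-valued* FBDD*s of size at most $S$. There is a number $m\le c^{10}$, depending only on $c$, such that $f^{(m)}$ is the sum of four $K$-valued* FBDD*s of size $S\,(qnc)^{O(\log\log c)}$. They can be constructed in time polynomial in this bound.*

The basic step turns $\binom k2$ summands into $k$. Each old summand is assigned to a pair of new diagrams, and each new diagram has private copies of the variables.

A new diagram first checks the copies belonging to all the other diagrams. If they agree, it uses its own unread copies to evaluate several old summands. It cannot also verify its own copies, so it may contribute an unwanted value when they are wrong.

The other diagrams do notice that error. Each shares just one summand with the diagram at fault, so it can switch to that summand's variable order and cancel it. When both members of a pair have wrong copies, they must agree on which contribution to make. Neither can be sure who made the *first* error, but both can determine who made the *last* one.

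Since $\binom k2>k$ for $k\ge4$, this step can be repeated until four diagrams remain. A d-DNNF can also branch on who made the last error, using a deterministic or-node. This lets each pair carry two summands, and $k(k-1)>k$ already holds for $k=3$.

## 6. Conclusion

Up to repetition of variables and quasi-polynomial overhead, sums of four FBDDs are as succinct as syntactically multilinear circuits, and they are as hard to test for zero. The ordering property is therefore more significant than the query table of the original map suggests. With it, every fixed parity query is decidable in polytime. Without it, a query on four sentences captures identity testing for the whole circuit model over $\mathbb F_2$.

The construction stops at four FBDDs and three d-DNNFs, and we have not shown that these numbers are optimal. The equivalence queries remain open, as does $\mathbf{PAR}_3$ on FBDD. We also do not know whether the overhead in Proposition 3.1 can be made polynomial.

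## Appendix A. Proofs

We begin with four lemmas. The first three are standard, and the fourth contains the new construction. For a node $u$, let $\mathit{Vars}(u)$ be the set of variables occurring at or below $u$. For a condition $P$, let $[P]$ be $1$ if $P$ holds and $0$ otherwise.

**Lemma A.1** *A $K$-valued* FBDD *of size $S$ over $n\ge1$ variables can be turned in polytime into an equivalent complete one of size at most $4nS$.*

**Proof:** Consider an edge from a node $u$, testing $y$, to a node $v$. Insert on it a redundant test for each variable in $\mathit{Vars}(u)\setminus(\mathit{Vars}(v)\cup\{y\})$. Above the root, insert a redundant test for each variable that does not occur. This adds at most $2nS+n$ nodes. □

**Lemma A.2** *If $f$ and $g$ have $K$-valued* FBDD*s of size at most $S$ on disjoint variables, then $fg$ has one of size at most $2qS$.*

**Proof:** For each $t\in K$, make one copy of the diagram for $g$ with its sink labels multiplied by $t$. Replace the sinks labeled $t$ in the diagram for $f$ by the root of this copy. □

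**Lemma A.3** *Let $g$ be a function on a set $Y$ of $n\ge2$ variables, given by a decomposable circuit of size at most $s$. In polytime, one can write $g$ as a sum of at most $s+1$ products. In each product, the two factors are functions on complementary nonempty subsets of $Y$, each subset has at most $2n/3$ elements, and each factor has a decomposable circuit of size at most $s$.*

**Proof:** If the root mentions at most $2n/3$ variables, extend them to a set of size $\lfloor 2n/3\rfloor$ and use the single product $g\cdot1$. The complement has size $\lceil n/3\rceil\le 2n/3$.

Otherwise, descend from the root, always moving to a child with the most variables. Stop at the first node $v$ with $|\mathit{Vars}(v)|\le2n/3$. Then $|\mathit{Vars}(v)|>n/3$.

For each node $u$, let $u^0$ be the function it computes after $v$ is replaced by the constant $0$. Call $u$ *marked* if it is $v$ or an ancestor of $v$. For each marked $u$, define a node $u'$ as follows.

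- The node $v'$ is the constant $1$.
- If $u\ne v$ is a sum, then $u'$ is the sum of $a'$ over its marked children $a$.
- If $u\ne v$ is a product $a\times b$, decomposability implies that exactly one child is marked, say $a$. Put $u'=a'\times b$.

Induction gives
$$u=u'v+u^0,\qquad \mathit{Vars}(u')\subseteq \mathit{Vars}(u)\setminus\mathit{Vars}(v).$$
The nodes $u'$, together with the unmarked nodes, form a decomposable circuit of size at most $s$. At the root, we obtain one product of the required form, with variable sets $\mathit{Vars}(v)$ and $Y\setminus\mathit{Vars}(v)$.

Continue with the circuit in which $v$ is replaced by $0$. Each step turns a node that mentions a variable into a constant, so there are at most $s$ steps. □

**Lemma A.4** *There is an absolute constant $C\ge1$ with the following property. Let $k\ge2$ and $m=k(k-1)+1$, and let $f$ be a function of $n\ge1$ variables.*

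*(a) If $f$ is the sum of at most $\binom k2$ $K$-valued* FBDD*s of size at most $S$, then $f^{(m)}$ is the sum of $k$ $K$-valued* FBDD*s of size at most $Cq(nm)^3S$.*

*(b) If $K=\mathbb F_2$ and $f$ is the sum of at most $k(k-1)$* FBDD*s of size at most $S$, then $f^{(m)}$ is the sum of $k$* d-DNNF*s of size at most $C(nm)^3S$.*

*Both constructions take time polynomial in these bounds.*

**Proof:** The proof has five steps.

**Step 1: the new summands.** Number the variables of $f$ as *positions* $1,\dots,n$. Index the given diagrams as $T_{ij}$, for ordered pairs of distinct $i,j\in\{1,\dots,k\}$, padding with zero diagrams. In case (a), arrange that $T_{ij}=0$ whenever $i>j$. By Lemma A.1, assume that all $T_{ij}$ are complete and have size at most $S'=4nS$.

Name the $m$ copies of position $p$ as $a_p$ and $c_{p,i,j}$, for $i\ne j$. Given an assignment to all copies, define the following.

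- Index $i$ *deviates at* $p$ if $c_{p,i,j}\ne a_p$ for some $j$. The pair $(p,i)$ is then a *deviation*.
- $L$ is the set of indices that deviate at some position.
- $\lambda$ is the index $i$ in the lexicographically largest deviation $(p,i)$. If there is no deviation, $\lambda=0$.
- The vector $y^{ij}=y^{ji}\in\{0,1\}^n$ is given by $y^{ij}_p=a_p\oplus c_{p,i,j}\oplus c_{p,j,i}$.

Observe that
$$\text{if } j \text{ does not deviate at } p,\text{ then } y^{ij}_p=c_{p,i,j}. \tag{1}$$
For $i=1,\dots,k$, put
$$F_i=\sum_{j\ne i}\,[L\subseteq\{i,j\}]\,\Big([\lambda\ne j]\,T_{ij}(y^{ij})-[\lambda=j]\,T_{ji}(y^{ij})\Big).$$

**Step 2: their sum.** The term $T_{ij}(y^{ij})$ occurs only in $F_i$ and $F_j$. Its total coefficient is
$$[L\subseteq\{i,j\}]\,\big([\lambda\ne j]-[\lambda=i]\big).$$
When $L\subseteq\{i,j\}$, we have $\lambda\in\{0,i,j\}$. The coefficient therefore equals $[L=\emptyset]$. Now $L=\emptyset$ holds exactly when the copies of every position agree, and in that case $y^{ij}=(a_1,\dots,a_n)$. Hence
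$$F_1+\dots+F_k=f^{(m)}.$$

**Step 3: the value of one summand.** Fix $i$. The definition of $F_i$ gives three cases.

- **(A)** If $L\subseteq\{i\}$, then by (1),
$$F_i=\sum_{j\ne i}T_{ij}(c_{1,i,j},\dots,c_{n,i,j}).$$
- **(B)** If $L\setminus\{i\}=\{j\}$, then $F_i=T_{ij}(y^{ij})$ when $\lambda=i$, and $F_i=-T_{ji}(y^{ij})$ when $\lambda=j$.
- **(C)** If $|L\setminus\{i\}|\ge2$, then $F_i=0$.

**Step 4: computing $F_i$.** We describe a procedure whose memory states are the nodes of the diagram. Steps that read no variable are contracted.

The procedure starts with a *scan*. For $p=1,\dots,n$, it reads $a_p$ and all copies $c_{p,h,l}$ with $h\ne i$. This reveals which indices other than $i$ deviate at $p$.

- If none does, it forgets these values and moves to the next position.
- If at least two do, it outputs $0$, as required by (C).
- If exactly one index $j$ does, it reads the remaining copies of position $p$ and interrupts the scan. It retains only $p$, $j$, the bit $b=y^{ij}_p$, and the largest deviation at position $p$.

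If the scan passes all $n$ positions, case (A) holds and no copy $c_{p,i,j}$ has been read. The procedure evaluates the diagrams in (A) one after another, keeping their running sum. These diagrams read disjoint sets of copies.

Suppose instead that the scan is interrupted at $p$, with index $j$. For $o\in\{i,j\}$, define a subprocedure $\mathrm{Run}(o)$. It simulates $T_{ij}$ if $o=i$, and $-T_{ji}$ if $o=j$. When the simulated diagram tests position $r$, it obtains $y^{ij}_r$ as follows.

- If $r<p$, it reads $c_{r,i,j}$. This copy is still unread, and it equals $y^{ij}_r$ by (1).
- If $r=p$, it uses $b$.
- If $r>p$, it reads all copies of position $r$. It outputs $0$ if an index outside $\{i,j\}$ deviates there. Otherwise it computes $y^{ij}_r$ and updates the largest deviation found so far.

The simulated diagram is complete, so on reaching a sink the subprocedure has inspected every position after $p$. Only $i$ can deviate before $p$, so it now knows that $L\setminus\{i\}=\{j\}$.

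It also knows $\lambda$. Indeed, $(p,j)$ is a deviation, so the largest deviation lies at position $p$ or later. All these positions have been read in full. The subprocedure outputs the simulated value if $\lambda=o$, and $0$ otherwise.

By (B) and (C), after an interruption we have
$$F_i=\mathrm{Run}(i)+\mathrm{Run}(j).$$
The two subprocedures compute $\lambda$ from the same data, so they are never both nonzero. In case (a), one of them is identically zero and we keep only the other. In case (b), we join them by an or-node, which is deterministic.

No path in the resulting graph tests a variable twice. A path through $\mathrm{Run}(o)$ follows a path of a read-once diagram, and it uses only copies that the scan left unread. We therefore obtain a $K$-valued FBDD in case (a). In case (b), writing each test as a decision node gives a d-DNNF.

**Step 5: size.** During the scan, a state records the position, the next copy to read, at most one deviating index, and a constant number of bits. This gives $O(nmk)$ states. Case (A) needs at most $qkS'$ states.

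A state of $\mathrm{Run}(o)$ records:

- the tuple $(p,j,b,o)$, with at most $4nk$ possibilities;
- the largest deviation found, with at most $2n$ possibilities;
- a node of the simulated diagram, with at most $S'$ possibilities;
- the progress within one position, with $O(m)$ possibilities.

Since $k\le m$ and $S'=4nS$, the total is $O(q(nm)^3S)$. The states and transitions can be listed in time polynomial in this bound. □

### Proof of Proposition 5.1

Let $\kappa_0=4$ and $\kappa_{t+1}=\binom{\kappa_t}{2}$, giving $4,6,15,105,\dots$. Since $(\kappa-1)/2\ge\kappa^{1/4}$ for $\kappa\ge4$, we have $\kappa_{t+1}\ge\kappa_t^{5/4}$.

Let $\tau$ be least with $\kappa_\tau\ge c$. Then $\tau=O(\log\log c)$. If $\tau=0$, take $m=1$. Otherwise, apply Lemma A.4(a) successively with $k=\kappa_{\tau-1},\dots,\kappa_0$. This leaves four diagrams whose sum is $f^{(m)}$, where
$$m\le\prod_{t<\tau}\kappa_t^2\le\kappa_{\tau-1}^{\,2\sum_{r\ge0}(4/5)^r}=\kappa_{\tau-1}^{10}<c^{10}.$$
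Each of the $\tau$ applications multiplies the size bound by at most $Cq(nc^{10})^3$. □

### Proof of Proposition 3.1

If $s>2^n$, take $m=1$ and use the full decision tree of $f$ together with three zero diagrams. Assume from now on that $s\le2^n$.

Put $k=8s$ and $k'=\binom k2$. Since $\binom x2\ge x^2/3$ for $x\ge3$,
$$\binom{k'}2\ge\frac{k^4}{27}\ge2sk^2. \tag{2}$$
Define
$$\mu=\big(k'(k'-1)+1\big)\big(k(k-1)+1\big)\le k^6,$$
$$D=\lceil\log_{3/2}n\rceil,\qquad N=n\mu^D,\qquad B=2q\,(CqN^3)^2.$$

We prove the following claim by induction on $d=0,\dots,D$.

> Let $g$ be a function on a set $Y$ with $1\le|Y|\le\min(n,(3/2)^d)$, given by a decomposable circuit of size at most $s$. Then $g^{(\mu^d)}$ is the sum of $k$ diagrams of size at most $3B^d$.

For $d=0$, the function has one variable. It has a diagram with three nodes, and we pad with zero diagrams.

Let $d\ge1$. We first show that $g^{(\mu^{d-1})}$ is a sum of at most $2sk^2$ diagrams of size at most $2q\cdot3B^{d-1}$. If $|Y|=1$, this follows directly from the induction hypothesis.

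If $|Y|\ge2$, Lemma A.3 writes $g$ as a sum of at most $2s$ products $g_th_t$. Each factor has at most $(3/2)^{d-1}$ variables, so the induction hypothesis applies to it. We have
$$g^{(\mu^{d-1})}=\sum_t g_t^{(\mu^{d-1})}\,h_t^{(\mu^{d-1})}.$$
Expanding gives at most $2sk^2$ products of two diagrams on disjoint variables. Lemma A.2 turns each product into one diagram of the stated size.

By (2), we may now apply Lemma A.4(a) with parameter $k'$, and then again with parameter $k$. The two applications multiply the number of copies by $\mu$, and the number of variables never exceeds $N$. We obtain $k$ diagrams of size at most $3B^d$ whose sum is $g^{(\mu^d)}$. This proves the claim.

Apply the claim to $f$ with $d=D$, and then apply Proposition 5.1 with $c=k$. The result is four diagrams whose sum is $f^{(m)}$, where
$$m\le\mu^Dk^{10}=s^{O(\log n)}$$
depends only on $n$ and $s$. Their size is at most
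$$3B^D\,(qNk)^{O(\log\log k)}.$$
Here $N=s^{O(\log n)}$ and $D=O(\log n)$. Also $\log\log k=O(\log n)$, because $s\le2^n$. The size is therefore $(qs)^{O(\log^2n)}$.

The construction makes $O((4s)^D)$ recursive calls, each taking time polynomial in this size bound. This proves part 1.

For part 2, apply Lemma A.4(b) with $k=3$ to the four diagrams. It allows six summands and multiplies the number of copies by seven. □

### Proof of Proposition 3.2

**Part 1.** Make each diagram complete over all $nm$ copies, using Lemma A.1. Consider a node with 0-child $\alpha$ and 1-child $\beta$. If it tests the first copy of a variable $y$, replace it by $(\neg y\times\alpha)+(y\times\beta)$. If it tests any other copy, replace it by $\alpha+\beta$.

The result is a decomposable circuit. On input $x$, it sums the sink labels over all paths on which the first copies spell $x$. By completeness, these paths correspond bijectively to the assignments of the other copies.

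Adding the circuits for all diagrams therefore gives the sum of $f^{(m)}$ over those assignments. This sum is $f(x)$. The total size is $O(nmS)$.

**Part 2.** Assume $m\ge2$ and $f\ne0$, the other cases being trivial. Call a node *live* if it lies on an accepting path, and replace all other nodes by a 0-sink.

Every accepting path tests every copy, since flipping a single copy destroys agreement. Hence all paths from the root to a live node $v$ test the same set of copies: the complement of the set tested on a fixed accepting continuation from $v$.

Suppose $v$ tests a copy of $y$, and another copy of $y$ is tested before $v$. Fix a path to $v$. Every accepting continuation must repeat that path's value for $y$, so exactly one outgoing edge of $v$ leads to a live node. Bypass $v$ along this edge.

Every remaining test is the first test of a copy of some variable $y$. Relabel it with $y$. The new diagram is read-once, and its accepting paths correspond bijectively to the old ones. A new path spells $x$ exactly when the corresponding old path spelled the repetition of $x$. The new diagram thus computes $f$. □

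### Proof of Proposition 4.1

The column $\mathbf{PAR}_1$ is the consistency test of Darwiche and Marquis (2002).

For the OBDD row, we use the following theorem of Gurjar et al. (2017). For each fixed $k$, there is a deterministic polytime identity test for a sum of $k$ given read-once oblivious algebraic branching programs, whose variable orders may differ. An OBDD, padded with redundant tests in its own order, is such a program over $\mathbb F_2$.

Every query in the table reduces to **ZERO** in polytime: turn the sentences into decomposable circuits and add them.

Conversely, take an instance of **ZERO** computing $f$, padding it if necessary so that $2\le n\le s$. Proposition 3.1 constructs, in quasi-polynomial time, four FBDDs whose exclusive-or is zero iff $f=0$. It also constructs three d-DNNFs with this property. The latter can be smoothed in polytime (Darwiche & Marquis, 2002, Lemma A.1). Padding with *false* handles larger $k$.

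Finally, the reduction in Proposition 5.1 takes polytime for each fixed $c$. Thus $\mathbf{PAR}_c$ on FBDD reduces to $\mathbf{PAR}_4$ in polytime, and padding gives the reverse reduction. □

### Proof of Proposition 4.2

We combine Proposition 3.1 with the argument of Heintz and Schnorr (1980). Suppose test sets can be constructed in time $2^{(\log S)^c}$ for large $S$, where $c\ge1$ is an integer. Put $\varepsilon=1/(2c)$ and $s=\lceil2^{n^\varepsilon}\rceil$, with $n$ large enough that $n\le s$.

Let $m$ be the number given by Proposition 3.1 for $n$ and $s$. Choose $S$ to bound both $nm$ and the sizes of the four diagrams, with $\log S=O(n^\varepsilon\log^2n)$. A test set for $S$ can then be constructed in time $2^{o(n)}$.

Index the first $nm$ coordinates of a listed point $z$ as $z_{p,r}$. For any $f:\{0,1\}^n\to\mathbb F_2$, the multilinear polynomial of $f^{(m)}$ takes at $z$ the value
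$$\sum_{x\in\{0,1\}^n}f(x)\prod_{p:\,x_p=1}\ \prod_{r=1}^m z_{p,r}\ \prod_{p:\,x_p=0}\ \prod_{r=1}^m(1-z_{p,r}).$$
Requiring this value to vanish imposes $[E:\mathbb F_2]$ homogeneous linear equations over $\mathbb F_2$ on the $2^n$ unknowns $f(x)$.

All listed points together impose $2^{o(n)}$ equations. For large $n$, Gaussian elimination therefore finds a nonzero solution $f_n$ in time $2^{O(n)}$.

If $f_n$ had a decomposable circuit of size at most $s$, then $f_n^{(m)}$ would be a nonzero exclusive-or of four FBDDs of size at most $S$. Its multilinear polynomial would vanish at every listed point, contradicting Definition 4.3. □
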